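# An (8/9 − ε)-approximation algorithm for generalized assignment with resource requirements 1 and 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum-weight generalized assignment problem in which a job needs one or two units of capacity on each machine that can process it. Requirements and weights may depend on the machine, capacities are arbitrary integers, and jobs may be left unassigned. Aerts, Korst and Spieksma gave a 2/3-approximation algorithm for this problem. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(8/9-\varepsilon)$-approximation algorithm. This exceeds what can be proved relative to the configuration LP, which allows no ratio above 4/5 for this problem. The algorithm uses local search with a penalty for placing two small jobs together. Each local optimum yields a valid inequality, and a no-regret rule adjusts the penalty until these inequalities certify the ratio.

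**Key words:** generalized assignment problem, approximation algorithm, non-oblivious local search, regret matching, parallel disks

## 1 Introduction

Let $J=\{1,\dots,n\}$ be a set of jobs and $M=\{1,\dots,m\}$ a set of machines, where machine $i$ has capacity $b_i$. Job $j$ may be processed only by the machines in a set $M(j)\subseteq M$. On machine $i\in M(j)$ it has size $a_{ji}\in\{1,2\}$ and weight $w_{ji}$. We call $j$ *small* on $i$ if $a_{ji}=1$, and *large* on $i$ if $a_{ji}=2$. Capacities and weights are positive integers. Following Aerts, Korst and Spieksma [1], we use the name P for the problem

$$
\begin{aligned}
\text{maximize}\quad&\sum_{j\in J}\sum_{i\in M(j)}w_{ji}z_{ji}\\
\text{subject to}\quad&\sum_{i\in M(j)}z_{ji}\le 1 &&(j\in J),\\
&\sum_{j:\,i\in M(j)}a_{ji}z_{ji}\le b_i &&(i\in M),\\
&z_{ji}\in\{0,1\}&&(j\in J,\ i\in M(j)).
\end{aligned}
$$

We call a feasible solution an *assignment* and write OPT for the optimal value. Thus P is the maximization version of the generalized assignment problem (GAP), with assignment restrictions and with all sizes in $\{1,2\}$.

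### 1.1 Related literature and our results

For the GAP with arbitrary sizes, the rounding method of Shmoys and Tardos [14] leads to a ratio of 1/2. Fleischer et al. [10] obtained $1-1/e-\varepsilon$ from the configuration LP, and Feige and Vondrák [8] exceeded $1-1/e$ by a small constant. It is NP-hard to achieve a constant ratio above 10/11 (Chakrabarty and Goel [7]). Under the Unique Games Conjecture this bound becomes 129/145 (Viswanathan [15]).

The work closest to ours is [1]. Its main result, Theorem 7, states that a totally unimodular relaxation of P has value at most $\frac32\mathrm{OPT}$. The proof gives a 2/3-approximation algorithm, and the factor is tight for that relaxation. Problem P is APX-hard even with unit weights and all capacities equal to 2 (Aerts et al. [2]).

We know of no better ratio stated for P in the literature, but a randomized ratio of 3/4 can be deduced from later work. Once the machines are split as in Lemma 1 below, a machine of capacity 2 must choose between one slot for a large job and two slots for small jobs. The weight of a best matching of jobs to slots is a monotone submodular function of the set of slots. Hence the 3/4-approximation of Buchbinder et al. [5] for submodular Max-SAT applies. On the negative side, a configuration LP gap example of Feige and Vondrák [8] is an instance of P, so no guarantee relative to that LP can exceed 4/5.

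Our main result, Theorem 7, passes both values.

> For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds, for any instance of P, an assignment of weight at least $(8/9-\varepsilon)\,\mathrm{OPT}$.

As in [1], the guarantee holds relative to a relaxation of polynomial size. Our relaxation depends on the weights and is built while the algorithm runs. The running time is $L^{2^{O(1/\varepsilon)}}$ for input length $L$, so the algorithm is far slower than that of [1].

The idea is as follows. Local search loses weight at machines that hold two small jobs when they should hold one large job. We therefore penalize pairs of small jobs. The right penalty depends on how likely the machine is to hold a large job in an optimal solution. We do not know this, but a forecast that is corrected over polynomially many rounds serves the same purpose.

Several ingredients are borrowed. Local search with a modified objective is known as non-oblivious local search; see Khanna et al. [12], and Filmus and Ward [9]. Cutting an exchange graph into bounded pieces is a standard way to analyze local optima (see Lee, Sviridenko and Vondrák [13]), and we do so with the shifting technique of Baker [3]. The forecast is updated by the regret matching rule of Hart and Mas-Colell [11], whose analysis goes back to Blackwell [4]. Generating inequalities from unsuccessful attempts follows the round-or-cut principle of Carr et al. [6]. Our contribution is the penalty function, the exchange inequality that matches it, and their combination with these tools. The proof of Theorem 7 is self-contained.

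Section 2 recalls the origin of the problem. Section 3 contains the algorithm and its analysis, and Section 4 compares our relaxation with the configuration LP.

## 2 The application

In [1], problem P models the retrieval of data blocks that are stored redundantly on parallel disks. Outer tracks are read about twice as fast as inner tracks. One cycle of a disk therefore suffices for two outer blocks or for one inner block. Disks become machines of capacity 2 and requests become jobs. The size of a request on a disk is determined by where that disk stores the block.

With unit weights, Theorem 7 serves at least a fraction $8/9-\varepsilon$ of the largest number of requests that can be served in one cycle. General weights allow requests to have priorities.

## 3 Approximation of P

Throughout this section, $k$ is a fixed positive integer that controls the accuracy.

### 3.1 A formulation of P in terms of loads

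**Lemma 1** *An instance of P can be transformed in polynomial time into one with all capacities in $\{1,2\}$, such that assignments can be translated in both directions without changing their weight.*

**Proof:** First replace $b_i$ by $\min\{b_i,2n\}$, which does not affect feasibility. Then replace machine $i$ by $\lfloor b_i/2\rfloor$ machines of capacity 2 and, if $b_i$ is odd, one machine of capacity 1. The new machines inherit the sizes, weights and restrictions of $i$.

Jobs assigned to the new machines fit together on $i$. Conversely, a set of jobs that fits on $i$ contains $h\le\lfloor b_i/2\rfloor$ large jobs and at most $b_i-2h$ small jobs. Give each large job its own machine of capacity 2. The small jobs fit on the remaining machines. □

From now on all capacities are 1 or 2, and $m$ is the number of machines after the transformation. A *load* of machine $i$ is a set of jobs that are allowed on $i$ and have total size at most $b_i$. A load is empty, a single job, or a *pair* of small jobs. The family $\mathcal C_i$ of loads of machine $i$ has at most $(n+1)^2$ members.

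An assignment is a tuple $S=(S_1,\dots,S_m)$ of disjoint loads $S_i\in\mathcal C_i$. We write $w_i(C)=\sum_{j\in C}w_{ji}$ and $w(S)=\sum_i w_i(S_i)$. We may assume that some nonempty load exists, and we use the following terminology.

- $W$ is the largest weight of a load that consists of a single job. Hence $0<W\le\mathrm{OPT}$.
- $\beta_i(C)$ is the smaller of the two job weights if $C$ is a pair, and is 0 otherwise.
- $\lambda_i(C)$ is $w_i(C)$ if $C$ consists of a job that is large on $i$, and is 0 otherwise.
- A *forecast* is a vector $x=(x_{iC})$ with $x_{iC}\ge0$ and $\sum_{C\in\mathcal C_i}x_{iC}=1$ for each $i$. We put $w(x)=\sum_{i,C}w_i(C)x_{iC}$.

A forecast is not subject to any constraint that links different machines.

### 3.2 A penalty for pairs

Fix a forecast $x$. For each machine $i$ and for $t,v\ge0$, define

$$
p_i(t)=\sum_{C:\,\lambda_i(C)>t}x_{iC},
\qquad
\pi_i(v)=\int_0^v\frac{p_i(t)}{1+p_i(t)}\,dt .
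$$

The function $\pi_i$ is nondecreasing and satisfies $0\le\pi_i(v)\le v/2$. The *potential* of a load and of an assignment are

$$
\Phi_i(C)=w_i(C)-\pi_i(\beta_i(C)),\qquad \Phi(S)=\sum_i\Phi_i(S_i).
$$

Only pairs are penalized. Consequently, removing job $j$ from a load of machine $i$ decreases its potential by at most $w_{ji}$.

For $D,C\in\mathcal C_i$ we also define

$$
\delta_i(D,C)=\mu-\pi_i(\mu),\qquad\text{where }\mu=\min\{\beta_i(D),\lambda_i(C)\}.
$$

We have $0\le\delta_i(D,C)\le W$, and $\delta_i(D,C)=0$ unless $D$ is a pair and $C$ consists of a large job. This quantity will bound the loss of local search at a machine that holds $D$ instead of $C$.

The next lemma shows that, under the forecast, the penalty equals the expected loss and costs at most one ninth of the expected weight.

**Lemma 2** *For each machine $i$ and each $D\in\mathcal C_i$,*

$$
\sum_C x_{iC}\,\delta_i(D,C)=\pi_i(\beta_i(D)),\tag{1}
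$$

$$
\sum_C x_{iC}\,\pi_i(\beta_i(C))\le\frac19\sum_Cx_{iC}\,w_i(C).\tag{2}
$$

**Proof:** We omit the index $i$. Since $\mu-\pi(\mu)=\int_0^\mu dt/(1+p(t))$, the left side of (1) equals

$$
\int_0^{\beta(D)}\frac{\sum_{C:\,\lambda(C)>t}x_C}{1+p(t)}\,dt=\pi(\beta(D)).
$$

For (2), let $q(t)=\sum_{C:\,\beta(C)>t}x_C$. Every load satisfies $w(C)\ge\lambda(C)+2\beta(C)$. Therefore

$$
\sum_Cx_C\,\pi(\beta(C))=\int_0^\infty\frac{p(t)q(t)}{1+p(t)}\,dt,
\qquad
\sum_Cx_C\,w(C)\ge\int_0^\infty\bigl(p(t)+2q(t)\bigr)\,dt .
$$

No load has both $\lambda(C)>0$ and $\beta(C)>0$, so $p+q\le1$ at every $t$. It follows that

$$
(1+p)(p+2q)\ \ge\ (2p+q)(p+2q)\ =\ 9pq+2(p-q)^2\ \ge\ 9pq .
$$

Dividing by $9(1+p)$ and integrating gives (2). □

### 3.3 Valid inequalities from local optima

**Definition:** An assignment $S'$ is a *neighbor* of $S$ if at most $2^{k+3}$ jobs have different positions in $S$ and $S'$, where being unassigned counts as a position. An assignment $S$ is *stable* for the forecast $x$ if every neighbor $S'$ satisfies

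$$
\Phi(S')\le\Phi(S)+\frac{W}{2km}.
$$

To compare a stable assignment with an arbitrary one, we need a partitioning lemma.

**Lemma 3** *Consider a finite directed graph, possibly with loops, in which all out-degrees are at most 1 and all in-degrees are at most 2. Let the arcs have nonnegative costs. The nodes can be partitioned into parts of size at most $2^{k+1}$ such that the arcs between different parts carry at most a fraction $1/k$ of the total cost.*

**Proof:** We treat each weakly connected component separately. Since out-degrees are at most 1, the component has a node that can be reached from all its nodes: either a node without an outgoing arc, or any node on its unique cycle. Call this node the root. If we disregard the arc leaving the root, the component is a tree directed towards the root, in which each node has at most two children.

For $s=1,\dots,k$, let $E_s$ be the set of tree arcs whose tail has depth congruent to $s$ modulo $k$. Delete the cheapest of these $k$ disjoint sets. Each remaining subtree has at most $k$ levels, and hence fewer than $2^k$ nodes. Take these subtrees as the parts. If the root has an outgoing arc that joins two different parts, merge those two parts. All arcs between different parts now belong to the deleted set. □

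**Lemma 4** *If $S$ is stable for $x$, then every assignment $O$ satisfies*

$$
\Phi(O)-\sum_i\delta_i(S_i,O_i)\ \le\ \Phi(S)+\frac{w(S)+W}{k}.
$$

**Proof:** We construct at most $2m$ neighbors of $S$ and add up their stability inequalities.

We distinguish between the occurrence of a job in $S$, its *old copy*, and its occurrence in $O$, its *new copy*. In intermediate steps the two copies are treated as different jobs with the same sizes and weights, and $\Phi_i$ is evaluated accordingly.

For each machine we create one or two nodes. Each job assigned in $S$ is *owned* by exactly one node, and each job assigned in $O$ is *requested* by exactly one node. A node owns at most one job and requests at most two.

For each set $Q$ of nodes we specify a *tentative load* $T_i(Q)$. It consists of old copies from $S_i$ and new copies from $O_i$, and it fits on machine $i$. If $Q$ contains no node of machine $i$, then $T_i(Q)=S_i$, in old copies. If $Q$ contains all nodes of machine $i$, then $T_i(Q)=O_i$, in new copies. Write

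$$
\Delta_i(Q)=\Phi_i(T_i(Q))-\Phi_i(S_i).
$$

The construction will have three properties.

(a) If the owner of a job is in $Q$, then its old copy is absent from the tentative loads for $Q$.

(b) If the new copy of a job is present in a tentative load for $Q$, then its requester is in $Q$.

(c) For each partition $\mathcal Q$ of the nodes and each machine $i$,

$$
\sum_{Q\in\mathcal Q}\Delta_i(Q)\ \ge\ \Phi_i(O_i)-\Phi_i(S_i)-\delta_i(S_i,O_i).
$$

Property (c) holds whenever all nodes of machine $i$ lie in one part, because $\delta_i\ge0$. There are three cases for machine $i$. In each of them, (a) and (b) can be read off from the definition.

**Case 1: $|S_i|\le1$.** Create one node. It owns the job in $S_i$, if there is one, and it requests all jobs in $O_i$. Nothing remains to be defined or checked.

In the other two cases $S_i=\{j_1,j_2\}$ is a pair, with weights $v_1\ge v_2$ on machine $i$. Thus $b_i=2$ and

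$$
\Phi_i(S_i)=v_1+v_2-\pi_i(v_2).
$$

We create two nodes $u_1$ and $u_2$, which own $j_1$ and $j_2$ respectively. It remains to choose the requests, to define $T_i(Q)$ when $Q$ contains exactly one of these nodes, and to check (c) when they lie in different parts.

**Case 2: $S_i$ is a pair and $O_i$ contains no large job.** Write $O_i=\{j_1',j_2'\}$, with weights $v_1'\ge v_2'$. If $O_i$ has fewer than two jobs, we pad it with blanks of weight 0. Blanks are only a notational device, and they do not change any potential because $\pi_i(0)=0$. For $h=1,2$, node $u_h$ requests $j_h'$ unless it is a blank.

If $Q$ contains $u_1$ but not $u_2$, let $T_i(Q)=\{j_1',j_2\}$. If $Q$ contains $u_2$ but not $u_1$, let $T_i(Q)=\{j_1,j_2'\}$. Both sets fit on $i$. As $\pi_i$ is nondecreasing, their potentials are at least

$$
v_1'+v_2-\pi_i(v_2)\qquad\text{and}\qquad v_1+v_2'-\pi_i(v_2'),
$$

respectively. These two numbers add up to $\Phi_i(O_i)+\Phi_i(S_i)$. Hence the sum in (c) is at least $\Phi_i(O_i)-\Phi_i(S_i)$.

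**Case 3: $S_i$ is a pair and $O_i=\{\ell\}$, where $\ell$ is large on $i$.** Let $v$ be the weight of $\ell$ on $i$, and let $\mu=\min\{v,v_2\}$. Node $u_1$ requests $\ell$, and $u_2$ requests nothing.

If $Q$ contains $u_1$ but not $u_2$, let $T_i(Q)$ be the heavier of $\{\ell\}$ and $\{j_2\}$, breaking ties arbitrarily. If $Q$ contains $u_2$ but not $u_1$, let $T_i(Q)=\{j_1\}$. The sum in (c) equals

$$
\begin{aligned}
\max\{v,v_2\}+v_1-2\Phi_i(S_i)
&=\max\{v,v_2\}-v_2+\pi_i(v_2)-\Phi_i(S_i)\\
&=v-\mu+\pi_i(v_2)-\Phi_i(S_i)\\
&\ge v-\Phi_i(S_i)-\bigl(\mu-\pi_i(\mu)\bigr).
\end{aligned}
$$

Since $\Phi_i(O_i)=v$ and $\delta_i(S_i,O_i)=\mu-\pi_i(\mu)$, property (c) holds.

We now form a directed graph on the nodes. For each job that is assigned in both $S$ and $O$, draw an arc from its owner to its requester. The cost of this arc is the weight that the job earns in $S$. Out-degrees are at most 1, in-degrees are at most 2, and the total cost is at most $w(S)$.

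Let $\mathcal Q$ be the partition given by Lemma 3, and let $c(Q)$ be the cost of the arcs that enter the part $Q$ from outside. Then

$$
|\mathcal Q|\le2m,\qquad\sum_{Q\in\mathcal Q}c(Q)\le\frac{w(S)}k .
$$

Fix $Q\in\mathcal Q$ and give every machine $i$ the tentative load $T_i(Q)$. Whenever both copies of a job are present, delete the old one. The result is an assignment $S^Q$.

By (a) and (b), a job with both copies present has its requester in $Q$ and its owner outside $Q$. Its arc therefore enters $Q$, and deleting the old copy decreases the potential by at most the cost of that arc. Thus

$$
\Phi(S^Q)-\Phi(S)\ \ge\ \sum_i\Delta_i(Q)-c(Q).
$$

A job can have different positions in $S$ and $S^Q$ only if it belongs to $S_i\cup O_i$ for a machine $i$ with a node in $Q$. There are at most $4|Q|\le2^{k+3}$ such jobs, so $S^Q$ is a neighbor of $S$. Stability gives

$$
\sum_i\Delta_i(Q)\ \le\ c(Q)+\frac W{2km}.
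$$

Summing over $Q\in\mathcal Q$ and applying (c) proves the lemma. □

Given a forecast $x$ and an assignment $S$ that is stable for it, define the *regret* of a load $C\in\mathcal C_i$ by

$$
r_i(C)=\pi_i(\beta_i(C))-\frac19w_i(C)+\delta_i(S_i,C)-\pi_i(\beta_i(S_i)).
$$

**Corollary 5** *The regrets satisfy $|r_i(C)|\le2W$ and*

$$
\sum_Cx_{iC}\,r_i(C)\le0\qquad\text{for each machine }i.\tag{3}
$$

*Moreover, every assignment $O$ satisfies*

$$
\sum_i\Bigl(\frac89w_i(O_i)-r_i(O_i)\Bigr)\ \le\ w(S)+\frac{w(S)+W}k.\tag{4}
$$

**Proof:** Each penalty lies in $[0,W/2]$, each value of $\delta_i$ lies in $[0,W]$, and $0\le w_i(C)\le2W$. This bounds $|r_i(C)|$. Inequality (3) follows from (1) with $D=S_i$, together with (2). Inequality (4) is Lemma 4 with $\sum_i\pi_i(\beta_i(S_i))$ added to both sides. □

### 3.4 The algorithm and its relaxation

By (4), it suffices to make the regret of every load small on average over a sequence of forecasts. Inequality (3) makes this possible.

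Write $z^+=\max\{z,0\}$ and let $N=4k^2m^2(n+1)^2$. The algorithm keeps an integer counter $Z_{iC}$, initially 0, for each machine $i$ and each $C\in\mathcal C_i$. It performs $N$ rounds, each consisting of three steps.

1. For each machine $i$, set $x_{iC}=Z_{iC}^+/\sum_DZ_{iD}^+$. If the denominator is 0, put all the mass on the empty load instead.
2. Start from the empty assignment. As long as some neighbor increases the potential defined by $x$ by more than $W/(2km)$, move to such a neighbor. Let $S$ be the resulting stable assignment.
3. Compute the regrets for $x$ and $S$, and add $d_{iC}=\lfloor km\,r_i(C)/W\rfloor$ to each counter $Z_{iC}$.

Let $S^\tau$ and $r^\tau$ be the assignment and the regrets of round $\tau$. The algorithm returns the heaviest of $S^1,\dots,S^N$. We denote its weight by ALG.

The next lemma is the standard analysis of regret matching [4, 11]. The rounding in Step 3 keeps all numbers short.

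**Lemma 6** *For each machine $i$ and each $C\in\mathcal C_i$,*

$$
\frac1N\sum_{\tau=1}^N r_i^\tau(C)\le\frac{2W}{km}.
$$

**Proof:** Fix $i$ and consider one round, with the counters taken at its start. Corollary 5 gives $|d_{iC}|\le2km$ and $\sum_Cx_{iC}d_{iC}\le0$. By Step 1 it follows that $\sum_CZ_{iC}^+d_{iC}\le0$. This also holds when all $Z_{iC}^+$ vanish.

All real numbers $z,d$ satisfy $((z+d)^+)^2\le(z^++d)^2$. Hence the round increases $\sum_C(Z_{iC}^+)^2$ by at most

$$
2\sum_CZ_{iC}^+d_{iC}+\sum_Cd_{iC}^2\ \le\ (n+1)^2(2km)^2=N.
$$

After $N$ rounds this sum of squares is at most $N^2$, so every counter is at most $N$. Rounding down loses less than 1 in each round. Therefore $\frac{km}{W}\sum_\tau r_i^\tau(C)\le2N$. □

We define the *cut relaxation* as the linear program that maximizes $w(y)$ over all forecasts $y$ satisfying

$$
\sum_i\sum_{C\in\mathcal C_i}\Bigl(\frac89w_i(C)-r_i^\tau(C)\Bigr)y_{iC}\ \le\ w(S^\tau)+\frac{w(S^\tau)+W}{k}
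\qquad(\tau=1,\dots,N).\tag{5}
$$

Let $v_{\mathrm{CUT}}$ denote its value. We can now prove the main result.

**Theorem 7** *Fix $\varepsilon\in(0,8/9)$ and let $k=\lceil4/\varepsilon\rceil$. On every instance of P, the algorithm runs in deterministic polynomial time and returns an assignment of weight*

$$
\mathrm{ALG}\ \ge\ \Bigl(\frac89-\varepsilon\Bigr)v_{\mathrm{CUT}}\ \ge\ \Bigl(\frac89-\varepsilon\Bigr)\mathrm{OPT}.
$$

**Proof:** By (4), the incidence vector of every assignment satisfies (5). Hence $\mathrm{OPT}\le v_{\mathrm{CUT}}$.

Let $y$ be an optimal solution of the cut relaxation, and average the $N$ inequalities (5). Using $w(S^\tau)\le\mathrm{ALG}$, Lemma 6 and $\sum_{i,C}y_{iC}=m$, we obtain

$$
\begin{aligned}
\frac89v_{\mathrm{CUT}}
&\le \mathrm{ALG}+\frac{\mathrm{ALG}+W}{k}+\sum_{i,C}y_{iC}\,\frac1N\sum_\tau r_i^\tau(C)\\
&\le \mathrm{ALG}+\frac{\mathrm{ALG}+3W}{k}.
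\end{aligned}
$$

Both ALG and $W$ are at most OPT, and thus at most $v_{\mathrm{CUT}}$. It follows that $\mathrm{ALG}\ge(8/9-4/k)\,v_{\mathrm{CUT}}$, as required.

It remains to bound the running time. Since $0\le\Phi\le nW$, Step 2 makes at most $2kmn$ moves in each round. All neighbors of an assignment can be found by examining at most $(n(m+1))^{2^{k+3}}$ candidates.

The counters are integers of absolute value at most $2kmN$, so all forecasts have polynomial encoding length. Each $p_i$ is a step function whose at most $n$ breakpoints are job weights. Every value of $\pi_i$ that the algorithm needs is therefore a sum of at most $n$ rational numbers of polynomial length. Potentials and regrets can thus be computed exactly in polynomial time.

Together with Lemma 1, this gives a running time of $L^{2^{O(1/\varepsilon)}}$ for an input of length $L$. □

## 4 Comparison with the configuration LP

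The configuration LP maximizes $w(y)$ over the forecasts $y$ that use each job at most once, that is,

$$
\sum_i\sum_{C\in\mathcal C_i:\,j\in C}y_{iC}\le1\qquad(j\in J).
$$

The following example, due to Feige and Vondrák [8], shows that its value cannot take the place of $v_{\mathrm{CUT}}$ in Theorem 7.

**Instance.** There are three jobs and two machines of capacity 2. The table lists (size, weight).

| | job 1 | job 2 | job 3 |
|---|---|---|---|
| machine 1 | (1, 1) | (1, 2) | (2, 2) |
| machine 2 | (2, 2) | (1, 2) | (1, 1) |

Give mass 1/2 to each of the loads $\{1,2\}$ and $\{3\}$ on machine 1, and to each of the loads $\{2,3\}$ and $\{1\}$ on machine 2. This solution is feasible for the configuration LP and has value 5.

In an assignment, a machine that holds a pair earns 3, and the other machine then earns at most 1. If neither machine holds a pair, each earns at most 2. Hence $\mathrm{OPT}=4$.

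In contrast, Theorem 7 and $\mathrm{ALG}\le\mathrm{OPT}$ give the following bound.

**Corollary 8** *For $\varepsilon\in(0,8/9)$ and $k=\lceil4/\varepsilon\rceil$, every instance of P satisfies*

$$
\mathrm{OPT}\ \le\ v_{\mathrm{CUT}}\ \le\ \frac{9}{8-9\varepsilon}\,\mathrm{OPT}.
$$

For $\varepsilon<4/45$ this factor is smaller than the gap of 5/4 in the example, and it tends to 9/8 as $\varepsilon\to0$. The corresponding factor for the totally unimodular relaxation of [1] is 3/2.

## 5 Conclusion

For generalized assignment with sizes 1 and 2, we have raised the approximation ratio of [1] from 2/3 to $8/9-\varepsilon$, for every fixed $\varepsilon>0$. The algorithm is deterministic and produces a linear program that certifies its guarantee. Since P is APX-hard, the ratio cannot be brought arbitrarily close to 1 unless $\mathsf P=\mathsf{NP}$. We do not know whether 8/9 is best possible, or whether our guarantee can be reached in time polynomial in both the input length and $1/\varepsilon$.
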